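# Knockoffs with several thresholds: A sharp maximal inequality and the worst-case false discovery rate, with application to α-KIDS

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature may be related to a right-censored outcome through the event indicator or through the observed time. The α-KIDS procedure therefore computes two knockoff statistics per feature, selects a feature when either is large, and tunes the two thresholds jointly. We ask what this tuning costs, for any number $K$ of statistics. Our main tool is a sharp extension of Ville's inequality: the largest product of independent e-values over all unions of prefixes of $K$ rankings has a logarithm stochastically below a Gamma$(K,1)$ variable, however the rankings overlap. When each feature's statistics agree in sign, we find the exact worst-case probability of crossing every monotone false discovery boundary, and show that maximizing discoveries inflates the false discovery rate (FDR) by a worst-case factor of exactly $K$. With arbitrary signs and any choice of feasible thresholds, the factor is at most $K+1+o(1)$. We give corrections that restore finite-sample control. We also show that α-KIDS itself violates its stated FDR guarantee in a Cox model with independent censoring and exact knockoffs.

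**Keywords** e-values; FDR control; knockoffs; least favourable configuration; right-censoring; Ville's inequality

## 1 Introduction

In genomic studies of survival, the outcome is a pair $(Y,\delta)$ of observed time and event indicator. Urmi, Ke and Bandyopadhyay [15] assess a feature by its dependence on $\delta$ and by its dependence on $Y$ given $\delta$. This leads them to an unusual knockoff filter. A feature is selected if either of two statistics passes its own threshold, and both thresholds are lowered as far as one common estimate of the false discovery proportion (FDP) allows.

They keep the offset of one used by knockoff+ [2] and argue by optional sampling that the FDR is controlled. On a partially ordered index set, however, optional sampling for supermartingales needs further conditions [17]. This raises a basic question. *If the offset of one pays for choosing one threshold, what is the price of choosing two, or $K$?*

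For one threshold, much is known. The number of false discoveries before a given number of negative statistics is at worst negative binomial [7]. An arbitrary feasible threshold inflates the FDR by at most $1.93$ [9]. Confidence envelopes are available along the whole path [8, 11]. Several statistics can be combined by splitting the level [18], averaging e-values [13], or building a single path from masked data [14], but these methods do not analyze a joint search. Applying the one-threshold bounds separately gives an FDR factor of $1.93K$. It also gives envelopes with offsets of order $K\log K$, which may charge $K$ times for one negative feature.

In this paper we analyze the joint search directly. First, we extend Ville's inequality [16] from one ranking to $K$ overlapping rankings, with the best possible bound. Second, we prove that disjoint rankings are least favourable when signs agree, which gives exact calibration of every monotone envelope. Third, we show that the FDR price is $K$: exactly in the basic case, and up to a bounded additive term in general. Finally, we correct the filter and show that the original survival statistics need a correction.

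Section 2 states the general results. Section 3 gives extremal examples, and Section 4 treats α-KIDS. Section 5 describes what remains open. All theorems are proved in the Supplementary Materials.

## 2 Statistical Methods

### 2.1 Assumptions and the $K$-fold Filter

Feature $j\in\{1,\dots,p\}$ has statistics $\mathbf W_j=(W_{j,1},\dots,W_{j,K})$. Features outside the active set $\mathcal A$ are called null. We use two conditions.

**(C1)** Negating the rows $\mathbf W_j$ of any fixed set of null features preserves the joint law of all rows.

**(C2)** The statistics are *aligned*: $W_{j,k}W_{j,l}\ge0$ for all $j,k,l$.

Condition (C1) is assumed throughout. It holds for any $K$ antisymmetric statistics computed from one exact knockoff copy [4], including those of [15]. Condition (C2) is assumed only where stated. It can be enforced by setting to zero the entries of $\mathbf W_j$ whose sign differs from that of $\sum_kW_{j,k}$. This map is odd, so it preserves (C1).

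For $t\in(0,\infty]^K$, the selected set and the mirror count are
$$\widehat{\mathcal A}(t)=\{j:W_{j,k}\ge t_k\text{ for some }k\},\qquad N(t)=\#\{j:W_{j,k}\le-t_k\text{ for some }k\}.$$
Put $R(t)=|\widehat{\mathcal A}(t)|$ and $V(t)=|\widehat{\mathcal A}(t)\setminus\mathcal A|$. Each $t_k$ ranges over $\infty$ and the nonzero values $|W_{j,k}|$. We call $t$ *feasible* if
$$1+N(t)\le\alpha R(t).\tag{1}$$
A filter reports $\widehat{\mathcal A}(t)$ for some feasible $t$, and the empty set if there is none. Its FDR is $E[V/(R\vee1)]$. The filter of [15] has $K=2$ and uses a coordinatewise minimal feasible vector. A feasible selection of largest size is always given by one of these minimal vectors.

### 2.2 A Maximal Inequality for Several Rankings

A *ranking* is a finite sequence of distinct indices, and a *prefix* is a possibly empty initial segment. Write $L_S=\prod_{j\in S}L_j$. Let $\Gamma_K$ be a sum of $K$ independent standard exponential variables.

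**Theorem 1** (Ville's Inequality for $K$ Rankings). *Let $L_1,\dots,L_p\ge0$ satisfy $E[L_j\mid L_l,\ l\ne j]\le1$. Fix $K$ rankings, and let $\mathcal U$ consist of all unions of one prefix from each. Then*
$$P\Big(\max_{S\in\mathcal U}L_S>e^y\Big)\le P(\Gamma_K>y)=e^{-y}\sum_{i=0}^{K-1}\frac{y^i}{i!},\qquad y\ge0.$$
*For every $K$ and $y$, no smaller bound holds for all $p$.*

Equivalently, $2\log\max_{\mathcal U}L_S$ is stochastically below $\chi^2_{2K}$. For independent variables and disjoint rankings, this follows from Ville's inequality. Overlap is the difficulty. A small factor shared by several prefixes is paid only once, so the joint maximum can exceed the product of the $K$ separate maxima.

Variables satisfying the hypothesis are called co-valid by Ming et al. [12], who bound their symmetric polynomials using demi-supermartingales. Our proof uses the same type of monotonicity. The new observation is that it applies to a maximum over an arbitrary family of sets, which lets us add the rankings one at a time.

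### 2.3 The Least Favourable Configuration

Let $G_{k,i}$ be independent with $P(G_{k,i}=v)=2^{-v-1}$ for $v\ge0$. Define
$$M_K(\ell)=\max_{\ell_1+\dots+\ell_K=\ell}\ \sum_{k=1}^K\sum_{i=0}^{\ell_k}G_{k,i},\qquad B_K=M_K(0),$$
where the $\ell_k$ are nonnegative integers. Thus $M_K(\ell)$ is the largest number of heads obtainable from prefixes of $K$ independent coin sequences containing $\ell$ tails in total. The variable $B_K$ is negative binomial with mean $K$.

**Theorem 2** (Least Favourable Configuration). *Under (C2), every nondecreasing $b:\{0,1,\dots\}\to[0,\infty]$ satisfies*
$$P\{V(t)>b(N(t))\text{ for some }t\}\le P\{M_K(\ell)>b(\ell)\text{ for some }\ell\}.$$
*The right side is the supremum of the left over all $p$ and all aligned statistics.*

One reference process therefore decides exactly which monotone envelopes are universally valid. In particular, the number of false discoveries under a budget $N(t)\le\ell$ is stochastically below $M_K(\ell)$. For $K=1$ this is the result of [7]. The nearest analogue we know with two parameters is the comparison of Adler and Brown [1] for Gaussian limits of bivariate empirical processes.

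To see the size of $M_K$, recall Kingman's bound [10]: a random walk with step mean $-\mu<0$ and variance $\sigma^2$ has expected maximum at most $\sigma^2/(2\mu)$. Applied to the steps $G_{k,i}-1-\mu$, $i\ge1$, it gives $EM_K(\ell)\le(1+\mu)\ell+K+K/\mu$. Optimizing over $\mu$,
$$E\max\{V(t):N(t)\le\ell\}\le(\sqrt\ell+\sqrt K)^2\qquad\text{under (C2)}.$$

### 2.4 FDR of the Uncorrected Filter

**Theorem 3** (Worst-Case FDR). *Consider filters based on (1).*

*(a) For every rule that chooses a minimal feasible vector, the supremum of $\mathrm{FDR}/\alpha$ over $\alpha$, $p$ and aligned statistics is at least $K$.*

*(b) Under (C2), a feasible selection of largest size has $\mathrm{FDR}\le K\alpha$.*

*(c) Under (C2), every choice of a feasible vector has $\mathrm{FDR}\le\{K+6K(2/3)^K\}\alpha$.*

*(d) Without (C2), every choice of a feasible vector has $\mathrm{FDR}\le c_K\alpha$, where $c_K$ depends only on $K$ and*
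$$c_K\le1.93K,\qquad \limsup_{K\to\infty}(c_K-K)\le1.$$

Parts (a) and (b) identify the constant exactly. By (c) and (d), the factor $1.93$ from [9] does not accumulate across thresholds, even when the statistics conflict.

### 2.5 Corrected Selection with FDR Control

Fix $u\in(0,1)$ and $q>0$ in advance, and define
$$\widehat V(t)=\frac{q-N(t)\log(1-u)}{\log(1+u)}.$$
Let $\nu=K$ under (C2), and $\nu=2K-1$ otherwise. Put $\kappa=E\max(1,\Gamma_\nu/q)$.

**Theorem 4** (Simultaneous FDP and FDR Control).

*(a) The probability that $V(t)>\widehat V(t)$ for some $t$ is at most $P(\Gamma_K>q)$ under (C2), and at most $e\,P(\Gamma_{2K-1}>q)$ in general.*

*(b) If (1) is replaced by $\kappa\widehat V(t)\le\alpha R(t)$, every choice of a feasible vector has $\mathrm{FDR}\le\alpha$.*

For $K=1$, part (a) contains the knockoff envelope of [8]. For aligned statistics with $u=0.95$, the 95% envelope is approximately $7.1+4.49N$ when $K=2$ and $23.5+4.49N$ when $K=10$. A union bound over the separate paths, with the same slope, has offsets $11.0$ and $79.3$. It also replaces $N$ by the sum of the $K$ separate mirror counts.

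For the unmodified statistics of [15], take $u=1/2$ and $q=3$ in part (b). Then $\kappa=1+4.5e^{-3}$, so replacing $1+N$ by $9.1+2.1N$ controls the FDR. Any slope above one can be obtained with a suitable offset.

## 3 Examples

The numbers below are evaluations of explicit formulas. The $\epsilon_j$ are independent fair signs.

**Example 1** (Disjoint rankings). Take $r$ active features with $\mathbf W_j=(m+1,\dots,m+1)$, and $K$ groups of $m$ null features. The $i$th feature $j$ of group $k$ has $W_{j,k}=i\epsilon_j$, and its other entries are zero. As $m\to\infty$, the maximum of $V(t)$ subject to $N(t)\le\ell$ converges in law to $M_K(\ell)$. Write
$$\psi_K(r)=E\frac{B_K}{r+B_K}.$$
At level $\alpha=1/r$, every minimal feasible vector selects the leading run of positive statistics in each group, so the limiting FDR is at least $\psi_K(r)$. For $\alpha=0.1$, we have $\psi_1(10)\approx0.0785$ and $\psi_2(10)\approx0.1468$.

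No constant offset repairs this when $K\ge2$. Replace $1+N$ by $a+N$ and take $r=\lceil(a+\ell)/\alpha\rceil$. Letting $m\to\infty$ and then $\alpha\to0$ shows that the largest selection has worst-case $\mathrm{FDR}/\alpha$ at least $EM_K(\ell)/(a+\ell)$. Now $M_K(\ell)$ is at least the maximum of two independent sums of $\ell$ geometric variables. By the central limit theorem, $EM_K(\ell)-\ell\to\infty$.

**Example 2** (Theorem 2 needs alignment). Take $p$ null features with $\mathbf W_j=\epsilon_j(p+1-j,\,-j)$. All can be selected with $N=0$ whenever the signs have the form $+\cdots+-\cdots-$. This has probability $(p+1)2^{-p}$, which exceeds $P(B_2\ge p)=(p+2)2^{-p-1}$.

**Example 3** (Intersections). Suppose that selection and the mirror count both require *both* thresholds to be passed. For $p$ null features with $\mathbf W_j=\epsilon_j(j,\,p+1-j)$, the thresholds can isolate any interval of indices. A run of $\lceil1/\alpha\rceil$ positive signs is then feasible, so the FDR tends to one as $p\to\infty$. The use of unions in [15] is therefore essential for a bound free of $p$.

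## 4 Application: α-KIDS under a Cox Model

The theorem in Section 2.5 of [15] asserts FDR control at every level, given that screening retains all active features. We now show that this fails for the kernel statistics of that paper.

Let $X_1,\dots,X_{r+m}$ be independent fair signs, and use an independent copy as exact knockoffs. Put $\eta=X_1+\dots+X_r$. The survival time is exponential with rate $e^\eta$, and the censoring time is an independent standard exponential. Let screening retain all $r+m$ features, and let the knockoff step use $n$ fresh observations. Compute the estimators (6) and (7) of [15] with a fixed Gaussian reproducing kernel and a Gaussian smoothing kernel. The smoothing bandwidth is $n_s^{-1/5}$, where $n_s=\#\{i:\delta_i=s\}$.

**Theorem 5** (FDR of α-KIDS). *Let $r\ge2$ and $\alpha=1/r$. For every rule choosing among the minimal feasible vectors,*
$$\liminf_{m\to\infty}\ \liminf_{n\to\infty}\ \mathrm{FDR}\ \ge\ \tfrac12\{\psi_1(r)+\psi_2(r)\}.$$
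*The right side exceeds $0.112$ at $\alpha=0.1$, and is $\{3/2-o(1)\}\alpha$ as $\alpha\to0$.*

The simulations in [15] are consistent with this effect. They have ten active features, and all eight empirical FDRs at $\alpha=0.1$ in their Table 2 lie between $0.108$ and $0.125$.

## 5 Discussion

Each additional threshold costs one exponential variable in Ville's inequality, and about one additional $\alpha$ in worst-case FDR. When signs agree, overlap between rankings never increases the boundary-crossing probabilities. We therefore suggest aligning the statistics and then using Theorem 4, or using the largest selection at level $\alpha/K$.

Two constants remain undetermined. For conflicting signs and an arbitrary minimal vector, we have not found the exact FDR factor at fixed $K$. When $K=2$ it lies between $2$ and $3.86$. We also do not know whether $2K-1$ can be lowered to $K$ in Theorem 4(b).

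# Supplementary Materials

## 6 Theorems and Proofs

### 6.1 Lemmas and Proofs

Write each null row as $\mathbf W_j=\epsilon_j\mathbf w_j$, where the first nonzero entry of $\mathbf w_j$ is positive. Use a fresh coin for a zero row. By (C1), the $\epsilon_j$ are independent fair signs given all $\mathbf w_j$ and all active rows. We prove the upper bounds in Theorems 2–4 conditionally on these quantities.

Ranking $k$ lists the null features with $w_{j,k}\ne0$ by decreasing $|w_{j,k}|$, with ties broken by index. Feature $j$ is *positive* in that ranking if $W_{j,k}>0$, and *negative* otherwise. Let $N_0(t)\le N(t)$ be the null part of the mirror count.

**Lemma 1** (Adding one ranking). *Let the $L_j$ be as in Theorem 1. Let $\mathcal C$ be a nonempty family of index sets, and let $\emptyset=P_0\subset\dots\subset P_m$ be the prefixes of a ranking. Put $Z_i=\max_{S\in\mathcal C}L_{S\cup P_i}$. For $z>0$,*
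$$P\Big(\max_{0\le i\le m}Z_i>z\Big)\le E\min(1,Z_0/z).$$

*Proof.* Fix $i\ge1$, let $j$ be the $i$th index of the ranking, and put $I=I\{Z_0,\dots,Z_{i-1}\le z\}$. We first show that
$$E[IZ_i]\le E[IZ_{i-1}].\tag{2}$$
Write $E_j$ for expectation given all variables except $L_j$. Define
$$a=\max_{S\in\mathcal C,\ j\notin S}L_{S\cup P_{i-1}},\qquad b=\max_{S\in\mathcal C,\ j\in S}L_{(S\cup P_{i-1})\setminus\{j\}},$$
with empty maxima equal to zero. Neither involves $L_j$, and
$$Z_{i-1}=\max(a,bL_j),\qquad Z_i=\max(a,b)L_j.$$
If $b\ge a$, then $Z_i\le Z_{i-1}$. Suppose $a>b$. The indicator $I$ is nonincreasing in $L_j$, so its conditional covariance with $L_j$ is nonpositive. Hence
$$E_j[IZ_i]=aE_j[IL_j]\le aE_j[I]\le E_j[IZ_{i-1}].$$
This proves (2).

Now put $F_i=(z-Z_i)I\{Z_0,\dots,Z_i\le z\}$. Then $F_i\ge I(z-Z_i)$ and $F_{i-1}=I(z-Z_{i-1})$, so (2) gives $EF_i\ge EF_{i-1}$. Therefore
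$$zP\big(\max_iZ_i\le z\big)\ge EF_m\ge EF_0=E(z-Z_0)_+.\qquad\square$$

The next lemma uses a non-injective version of the shifting operation of Erdős, Ko and Rado [5]. Give the elements of a finite set independent fair signs, and fix $b$ as in Theorem 2. A subset with $v$ positive and $\ell$ negative elements *crosses* if $v>b(\ell)$. For distinct elements $x,x'$, let $\pi_{x\to x'}$ replace $x$ by $x'$ in sets that contain $x$ but not $x'$, and leave all other sets unchanged.

**Lemma 2** (Compression). *Applying $\pi_{x\to x'}$ to every member of a fixed family does not increase the probability that some member crosses.*

*Proof.* Condition on all other signs and on the unordered pair of signs at $x,x'$. If these two signs agree, compression changes no counts. Otherwise there are two equally likely assignments.

Members containing both or neither of $x,x'$ are unaffected by the assignment and by compression. If one of them crosses, both probabilities are one, so suppose none does. Every other member consists of a core and exactly one of $x,x'$. There are three cases.

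- Some core crosses when a negative element is added. Since $b$ is nondecreasing, it also crosses when a positive element is added. Both probabilities are one.
- No core crosses when a positive element is added. Both probabilities are zero.
- Otherwise, the compressed family crosses exactly when $x'$ is positive. The original family crosses under at least one of the two assignments. $\square$

The *leading run* $A_k$ is the longest prefix of ranking $k$ whose features are all positive in it. Put $Q=|A_1\cup\dots\cup A_K|$. Let $Q_D$ be the same quantity after a set $D$ of features is deleted from every ranking.

**Lemma 3** (Leading runs). *The following hold without (C2).*

*(i) $EQ^a\le EB_K^a$ for every integer $a\ge0$. Hence $Ez^Q\le(2-z)^{-K}$ for $1\le z<2$.*

*(ii) Suppose no active row has a negative entry and no ranking has tied magnitudes. Then every minimal feasible vector has FDP at least $Q/(|\mathcal A|+Q)$.*

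*Proof.* (i) We use induction on $a$, simultaneously for all arrays. The case $a=0$ is trivial. Let $D$ be the first $i$ features of ranking $k$. The event $\{|A_k|\ge i\}$ has probability $2^{-i}$ and is independent of $Q_D$. Moreover $Q\le i+Q_D$. Since $Q\le\sum_k\sum_{i\ge1}I\{|A_k|\ge i\}$, the binomial theorem and the induction hypothesis give
$$EQ^{a+1}\le K\sum_{i\ge1}2^{-i}E(i+B_K)^a=EB_K^{a+1}.$$
The equality follows by writing $B_K=\sum_k\sum_{i\ge1}I\{G_{k,0}\ge i\}$ and using lack of memory. The exponential bound follows by expanding $z^Q$ in powers of $Q$.

(ii) If some $j\in A_k$ is not selected, lower $t_k$ to $W_{j,k}$. This increases $R$ and leaves $N$ unchanged, contradicting minimality. Thus $V\ge Q$, while $R\le|\mathcal A|+V$. $\square$

### 6.2 Proof of Theorem 1

Let $Z^{(k)}$ be the maximum over unions of prefixes of the first $k$ rankings, with $Z^{(0)}=1$. Let $U$ be an independent uniform variable on $(0,1)$. Lemma 1 gives
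$$P(Z^{(k)}>z)\le P(Z^{(k-1)}/U>z).$$
Since $-\log U$ is standard exponential, induction shows that $\log Z^{(K)}$ is stochastically below $\Gamma_K$.

For sharpness, take disjoint rankings and independent $L_j$, equal to $e^h$ with probability $e^{-h}$ and to zero otherwise. Let the lengths of the rankings tend to infinity, and then let $h\to0$. The $K$ separate log-maxima converge to independent standard exponentials, and their sum is $\log Z^{(K)}$. $\square$

### 6.3 Proof of Theorem 2

Under (C2), the null features counted in $V(t)$ or $N_0(t)$ form a union of prefixes, with $V(t)$ positive and $N_0(t)$ negative signs. If $V(t)>b(N(t))$, this union crosses.

Add a new element $(k,i)$, called a token, for each position $i$ of each ranking $k$. Give the tokens fresh fair signs. Let $\mathcal D$ be the family of all token sets
$$\{(k,i):1\le k\le K,\ 1\le i\le s_k\}.$$
These are unions of prefixes of disjoint rankings. So the probability that a member of $\mathcal D$ crosses is at most $P\{M_K(\ell)>b(\ell)\text{ for some }\ell\}$.

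Process the tokens in lexicographic order. For token $(k,i)$, apply $\pi_{(k,i)\to j}$ successively as $j$ runs down ranking $k$. In any set containing the token, this moves it to the first feature of ranking $k$ not yet in the set, if there is one. The sequence of compressions does not depend on the signs.

Given prefixes $P_1,\dots,P_K$, start from the member of $\mathcal D$ with
$$s_k=|P_k\setminus(P_1\cup\dots\cup P_{k-1})|.$$
By induction on $k$, its tokens from the first $k$ rankings move exactly onto $P_1\cup\dots\cup P_k$. The final family therefore contains every union of prefixes, and Lemma 2 proves the inequality.

In Example 1, generate the $K$ groups from the first $m$ terms of $K$ infinite coin sequences, in ranking order. As $m\to\infty$, the crossing events increase to the event on the right side. This proves sharpness. $\square$

### 6.4 Proof of Theorem 3

**(a)** Apply Lemma 3(ii) to Example 1 with $\alpha=1/r$. A feasible vector exists, and $Q$ converges in law to $B_K$ as $m\to\infty$. The supremum is thus at least $r\psi_K(r)$, which increases to $K$.

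**(b)** Let $V_k(s)$ and $N_k(s)$ count the null features with $W_{j,k}\ge s$ and $W_{j,k}\le-s$, respectively. Let $\mathcal F_{k,s}$ be generated by $V_k(s)$ and the signs $\epsilon_j$ with $w_{j,k}<s$. As $s$ increases, $V_k(s)/\{1+N_k(s)\}$ is a supermartingale in this filtration with initial mean at most one. This is the knockoff supermartingale of [2]; it requires only that the unrevealed signs are exchangeable given their sum.

Let $\sigma_k$ be the smallest $k$th coordinate of any feasible vector, or $\infty$ if there is none. Consider a vector $t$ with $t_k=s$. By alignment, the null features with $w_{j,k}\ge s$ contribute exactly $V_k(s)$ to $R(t)$ and $N_k(s)$ to $N(t)$. All other contributions are $\mathcal F_{k,s}$-measurable. Hence $\sigma_k$ is a stopping time, and
$$E\frac{V_k(\sigma_k)}{1+N_k(\sigma_k)}\le1.$$

Suppose a feasible vector exists. Let $\hat t$ give a largest selection, and let $t^{(k)}$ be feasible with $k$th coordinate $\sigma_k$. Since $\hat t_k\ge\sigma_k$, we have $V(\hat t)\le\sum_kV_k(\sigma_k)$. Also,
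$$\alpha R(\hat t)\ge\alpha R(t^{(k)})\ge1+N_k(\sigma_k)\qquad\text{for every }k.$$
Thus $\mathrm{FDP}\le\alpha\sum_kV_k(\sigma_k)/\{1+N_k(\sigma_k)\}$, and taking expectations proves (b).

**(c)** Every feasible vector has FDP at most $\alpha\max_tV(t)/\{1+N(t)\}$. By Theorem 2 with $b(\ell)=y(1+\ell)$, this maximum is stochastically below $\sup_\ell M_K(\ell)/(1+\ell)$.

Put $\xi_k=\sup_{i\ge1}(G_{k,1}+\dots+G_{k,i})/i$, which is independent of $B_K$. Since $M_K(\ell)\le B_K+\ell\max_k\xi_k$,
$$\sup_\ell\frac{M_K(\ell)}{1+\ell}\le B_K+\sum_k(\xi_k-B_K)_+.\tag{3}$$
For $y\ge2$, give tails the weight $a=2^{1-y}$ and heads the weight $2-a$. These weights have mean one, and
$$a(2-a)^y=2(1-2^{-y})^y\ge2(1-y2^{-y})\ge1.$$
If $\xi_k>y$, some prefix of the underlying coin sequence has $\ell$ tails and more than $y(1+\ell)$ heads. Its product of weights exceeds $1/a$, so Ville's inequality gives $P(\xi_k>y)\le a$. Thus $P(\xi_k>y)\le2^{2-y}$ for all $y\ge0$, and $E(\xi_k-v)_+\le6\cdot2^{-v}$. Take expectations in (3), using $E2^{-B_K}=(2/3)^K$.

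**(d)** Let $c_K$ be the supremum of $E\max_tV(t)/\{1+N_0(t)\}$ over all arrays satisfying (C1). Then $\mathrm{FDR}\le c_K\alpha$. The ratio is at most $\sum_kV_k(t_k)/\{1+N_k(t_k)\}$. Katsevich and Sabatti [9] proved that $E\sup_sV_k(s)/\{1+N_k(s)\}\le1.93$ for independent fair signs. Hence $c_K\le1.93K$.

Vectors with $N_0(t)=0$ have $V(t)\le Q$. Let $\Lambda$ be the maximum of the ratio over vectors with $N_0(t)\ge1$, or zero if there are none. We claim that, for each fixed $c>1/2$ and uniformly over arrays,
$$E(\Lambda-cK)_+\to0\qquad(K\to\infty).\tag{4}$$

Suppose $N_0(t)=\ell\ge1$ and $V(t)>y(1+\ell)$. Shorten the $K$ prefixes defined by $t$, one entry at a time, until exactly $v=\lfloor y(1+\ell)\rfloor+1$ features are positive in some prefix. Every prefix now has length at most $v+\ell\le2\ell(y+1)$.

Let $D$ be the set of features negative in some prefix. It has at most $\ell$ elements, all among the first $v+\ell$ entries of some ranking. The number of possible sets $D$ is therefore at most
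$$\{eK(v+\ell)/\ell\}^\ell\le\{2eK(y+1)\}^\ell.$$
After $D$ is deleted, all the prefixes are positive, so $Q_D\ge v-\ell\ge y+\ell(y-1)$. A union bound and Lemma 3(i) give, for $1<z<2$,
$$P(\Lambda>y)\le(2-z)^{-K}z^{-y}\sum_{\ell\ge1}\omega^\ell,\qquad\omega=2eK(y+1)z^{1-y}.$$
Since $2c>1$, we can fix $z$ with $(2-z)z^{2c}>1$. For large $K$, we have $\omega\le1/2$ for all $y\ge cK$. Integrating over these $y$ gives $O(K^2\{(2-z)z^{2c}\}^{-K})$, which proves (4).

Finally, fix $\lambda\in(0,1)$ and take $c=1/2+\lambda/6$. For $x\ge0$,
$$\max(x,cK)\le(1-\lambda)\Big(\frac K2+\frac{x^2}{2K}\Big)+\lambda\Big(\frac{2K}3+\frac{x^3}{3K^2}\Big).$$
Indeed, each large bracket is at least $x$ by the arithmetic–geometric mean inequality, and the constant terms sum to $cK$. We have $EB_K^2=K^2+2K$ and $EB_K^3=K^3+6K^2+6K$. Lemma 3(i) and (4) now give
$$E\max(Q,\Lambda)\le K+1+\lambda(1+2/K)+o(1).$$
Let $K\to\infty$ and then $\lambda\to0$. $\square$

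### 6.5 Proof of Theorem 4

Put $H=\max_t\log\{(1+u)^{V(t)}(1-u)^{N_0(t)}\}\ge0$. For every $t$,
$$V(t)\log(1+u)\le H-N(t)\log(1-u),$$
and so
$$V(t)/\widehat V(t)\le\max(1,H/q).\tag{5}$$
Under (C2), Theorem 1 with $L_j=1+u\epsilon_j$ shows that $H$ is stochastically below $\Gamma_K$. Both assertions follow from (5).

In general, define sets of null features
$$S^\pm(t)=\{j:\pm w_{j,k}\ge t_k\text{ for some }k\}.$$
Then
$$(1+u)^{V(t)}(1-u)^{N_0(t)}=\prod_{j\in S^+(t)}(1+u\epsilon_j)\prod_{j\in S^-(t)}(1-u\epsilon_j).$$
Let $H^+$ and $H^-$ be the maximal logarithms of the two products, so that $H\le H^++H^-$. The sets $S^+(t)$ are unions of prefixes of $K$ rankings. The sets $S^-(t)$ need only $K-1$ rankings, because $w_{j,1}\ge0$. Theorem 1 bounds $H^+$ and $H^-$ stochastically by $\Gamma_K$ and $\Gamma_{K-1}$.

The variable $H^+$ is nondecreasing in the signs and $H^-$ is nonincreasing. Harris's inequality [6] states that an increasing and a decreasing event of independent signs are nonpositively correlated. For every real $c$, it gives
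$$\begin{aligned}E(H-c)_+&\le\int_{\mathbb R}P(H^+>x,\ H^->c-x)\,dx\\&\le\int_{\mathbb R}P(\Gamma_K>x)P(\Gamma_{K-1}>c-x)\,dx=E(\Gamma_{2K-1}-c)_+.\end{aligned}$$
Taking $c=q$ and using (5) proves (b).

For (a), we use a standard conversion to tail bounds, as in [3]. The survival function $\bar F$ of $\Gamma_{2K-1}$ is log-concave on $\mathbb R$. Hence $\bar F(x)\le\bar F(q)e^{-\rho(x-q)}$, where $\rho>0$ is the hazard rate at $q$. Therefore
$$P(H>q)\le\rho E(H-q+1/\rho)_+\le\rho\int_{q-1/\rho}^\infty\bar F(x)\,dx\le e\bar F(q).\qquad\square$$

### 6.6 Proof of Theorem 5

On $\{-1,1\}$, the Gaussian kernel has the form $a+bxx'$ with $b>0$. For a data column $x$, the two estimators of [15] therefore reduce to
$$\widehat\Omega_1(x)=\frac{n_0n_1(\bar x_1-\bar x_0)^2}{n^2(1-\bar x^2)},\qquad\widehat\Omega_2(x)=1-\frac{1-n^{-1}\sum_i\hat\mu_i^2}{\Delta(x)}.$$
Here $\bar x_s$ is the mean in stratum $\delta=s$, $\Delta(x)=1-\sum_s(n_s/n)\bar x_s^2$, and $\hat\mu_i$ is the Nadaraya–Watson fit of $x$ at $Y_i$ within the stratum of $i$. The statistics are $W_{j,k}=\widehat\Omega_k(X_j)-\widehat\Omega_k(\widetilde X_j)$. Fix $m\ge2$ and let $n\to\infty$. All denominators are positive with probability tending to one.

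*Active features.* Given $\eta$, the density of $(Y,\delta)$ at $(y,s)$ is $e^{s\eta}\exp\{-(1+e^\eta)y\}$. Thus $P(\delta=1\mid\eta)$ is strictly increasing in $\eta$, and $P(\delta=1)=1/2$ by symmetry. For active $j$, we have $E(X_j\mid Y,\delta)=E(\eta\mid Y,\delta)/r$. Its derivative in $Y$ is $-\mathrm{Cov}(\eta,e^\eta\mid Y,\delta)/r<0$. Both population utilities are therefore positive.

At each $y>0$, the densities are positive and continuous. The bandwidths $h_s$ satisfy $h_s\to0$ and $n_sh_s\to\infty$, so an observation's own weight is negligible. Chebyshev's inequality, applied to the numerator and denominator of the fit, shows that $\hat\mu_i$ converges in probability to the regression function at $(Y_i,\delta_i)$. As $|\hat\mu_i|\le1$, convergence also holds in mean. With the law of large numbers, this makes both estimators consistent.

Hence the active statistics converge to positive constants and the null statistics to zero. With probability tending to one, no active statistic is negative and $(\min_{j\le r}W_{j,1},\infty)$ is feasible.

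*The second ranking.* Given all features, knockoffs and indicators, the vector $(Y_i)$ has a density, and each $W_{j,2}$ is real analytic in it on $\mathbb R^n$. Fix distinct null features $j,l$. With probability tending to one, two observations in one stratum differ in $X_j$ and agree in $\widetilde X_j$, $X_l$ and $\widetilde X_l$. Give these two observations the same time, and let all other distances between times tend to infinity. Then
$$W_{j,2}\to-\frac2{n\Delta(X_j)},\qquad W_{l,2}\to0.$$
So $W_{j,2}$ and $W_{j,2}\pm W_{l,2}$ are nonzero analytic functions, and they vanish with conditional probability zero. Thus, with probability tending to one, the second ranking contains all $m$ null features and has no ties. By (C1), $|A_2|$ converges in law to $\min(B_1,m)$.

*The first ranking.* Negate every null feature and its knockoff on the stratum $\delta=0$. This preserves the law of the data and leaves every $W_{j,2}$ unchanged. Let $W'_{j,1}$ and $A_1'$ be the first statistics and their leading run after this reflection. Then $(A_1',A_2)$ has the same law as $(A_1,A_2)$.

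For a null column, $\sqrt n(\bar x_1-\bar x_0)/2$ and $\sqrt n(\bar x_1+\bar x_0)/2$ converge to independent standard normals, independently across columns. The $2m$ variables $nW_{j,1}$ and $nW'_{j,1}$ thus converge jointly to independent copies of the difference of two independent $\chi_1^2$ variables. This law is continuous and symmetric, so ties have vanishing probability.

It follows that $A_1$ and $A_1'$ converge to independent exchangeable subsets of the $m$ null features, each with size distributed as $\min(B_1,m)$. Each feature belongs to each subset with probability at most $1/m$. The subsets therefore intersect with probability at most $1/m$. Hence $|A_1\cup A_1'|$ converges in law to $B_2$ as $n\to\infty$ and then $m\to\infty$.

*Conclusion.* The function $\phi(v)=v/(r+v)$ is increasing and concave, so $S\mapsto\phi(|S|)$ is increasing and submodular. This gives
$$\phi(|A_1\cup A_2|)+\phi(|A_1'\cup A_2|)\ge\phi(|A_1\cup A_1'|)+\phi(|A_2|).$$
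The two terms on the left have the same mean. By Lemma 3(ii), that mean is at most $\mathrm{FDR}+o(1)$. The mean of the right side converges to $\psi_2(r)+\psi_1(r)$, which proves the bound. The remaining assertions follow from the values in Example 1 and from $r\psi_K(r)\to K$. $\square$

## References

[1] R. J. Adler and L. D. Brown. Tail behaviour for suprema of empirical processes. *The Annals of Probability*, 14(1):1–30, 1986.

[2] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43(5):2055–2085, 2015.

[3] V. Bentkus. On Hoeffding's inequalities. *The Annals of Probability*, 32(2):1650–1673, 2004.

[4] E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society: Series B*, 80(3):551–577, 2018.

[5] P. Erdős, C. Ko, and R. Rado. Intersection theorems for systems of finite sets. *The Quarterly Journal of Mathematics*, 12:313–320, 1961.

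[6] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[7] L. Janson and W. Su. Familywise error rate control via knockoffs. *Electronic Journal of Statistics*, 10(1):960–975, 2016.

[8] E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *The Annals of Statistics*, 48(6):3465–3487, 2020.

[9] E. Katsevich and C. Sabatti. Multilayer knockoff filter: Controlled variable selection at multiple resolutions. *The Annals of Applied Statistics*, 13(1):1–33, 2019.

[10] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

[11] I. Meah, G. Blanchard, and E. Roquain. False discovery proportion envelopes with m-consistency. arXiv:2306.07819, 2023.

[12] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

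[13] Z. Ren and R. F. Barber. Derandomised knockoffs: Leveraging e-values for false discovery rate control. *Journal of the Royal Statistical Society: Series B*, 86(1):122–154, 2024.

[14] Z. Ren and E. Candès. Knockoffs with side information. *The Annals of Applied Statistics*, 17(2):1152–1174, 2023.

[15] A. F. Urmi, C. Ke, and D. Bandyopadhyay. α-KIDS: A novel feature evaluation in the ultrahigh-dimensional right-censored setting, with application to Head and Neck Cancer. Preprint, August 13, 2024.

[16] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[17] R. B. Washburn and A. S. Willsky. Optional sampling of submartingales indexed by partially ordered sets. *The Annals of Probability*, 9(6):957–970, 1981.

[18] F. Xie and J. Lederer. Aggregating knockoffs for false discovery rate control with an application to gut microbiome data. *Entropy*, 23(2):230, 2021.
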